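\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,mathrsfs}
\usepackage{xcolor,framed,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\definecolor{shadecolor}{rgb}{0.9,0.9,0.9}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathds{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}\newcommand{\cJ}{\mathcal J}
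\newcommand{\cK}{\mathcal K}\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\RR}{\mathbb R}\newcommand{\CC}{\mathbb C}
\allowdisplaybreaks

\begin{document}
\title{\textbf{The blocklength needed to detect the quantum capacity\\ of generalized amplitude damping near its threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds on the quantum capacity and the one-way distillable entanglement are usually obtained by optimizing coherent information over a fixed number $n$ of copies. We determine asymptotically how large $n$ must be for the generalized amplitude damping channel, a qubit benchmark whose capacity is known to be positive exactly for damping $\gamma<1/2$. For every fixed thermal parameter $0<N<1$, the least $n$ with positive $n$-shot coherent information satisfies
\[
\ln n=\Big(\frac{\pi^2}{2}+o(1)\Big)\sqrt{\frac{N(1-N)}{1-2\gamma}}\qquad\text{as }\gamma\uparrow\frac12 .
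\]
Hence the best noise threshold that $n$ copies can certify falls short of $1/2$ by $(1+o(1))\,\pi^4N(1-N)/(8\ln^2n)$. The same law holds for the private information and for one-way distillation from the Choi state, and the case $N=1/2$ is the BB84 channel. The converse covers all code states and all instruments. It shows, by transferring the receiver's observables to the environment through an analytic family of linear maps, that the coherent information is convex at smaller blocklengths. The matching code states have rank two. For the qubit depolarizing channel we prove a converse only: for $p$ close to $1/4$, positive coherent or private information requires more than $\exp(c/\sqrt{1-4p})$ copies, where $c>0$ is a constant.
\end{abstract}

\tableofcontents

\section{Introduction}

The quantum capacity of a channel and the one-way distillable entanglement of a state are given by the regularized formulas~\cite{Llo97,Dev05,DW05}
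\begin{equation}\label{eq:reg}
Q(\cN)=\sup_n\frac1nQ^{(1)}(\cN^{\ox n}),\qquad D_\to(\rho)=\sup_n\frac1nD^{(1)}_\to(\rho^{\ox n}).
\end{equation}
A single copy can be insufficient even to decide whether these quantities are positive~\cite{DSS98}. In practice one therefore fixes a blocklength $n$ and searches for a good code state or instrument. Zhu, Mao, Fang and Wang~\cite{ZMFW25} turned this search into Riemannian optimization over unitary manifolds. Their main lower-bound benchmark is the \textit{generalized amplitude damping channel} (GADC) $\cA_{\gamma,N}$, for which they improved the rates of~\cite{BL20} using up to five copies, and they singled out larger blocklengths as the remaining obstacle. Permutation symmetry gives access to considerably larger $n$~\cite{BL25,AKL+26}. All these methods raise the same question: how close to the truth can a perfect search over $n$ copies come?

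In general no fixed blocklength suffices. Cubitt \textit{et al.}~\cite{CEM+15} constructed, for each $n$, a channel with positive capacity and zero $n$-shot coherent information. The dimensions of their channels grow with $n$. For qubit channels the picture has recently become much clearer from two sides.

On the achievability side, Ahmed \textit{et al.}~\cite{ABL+26} proved that $Q(\cA_{\gamma,N})>0$ for every $\gamma<1/2$, by passing to a Gaussian limit on the symmetric subspace. This is the exact threshold, because the GADC is antidegradable for $\gamma\ge1/2$~\cite{KSW20}. It lies well beyond the values $\gamma\approx0.39$--$0.44$ tabulated in~\cite{ZMFW25}.

On the converse side, Iyer \textit{et al.}~\cite{IGA+26} proved that the number of copies needed for positive coherent information diverges as a channel approaches an antidegradable channel of full Kraus rank. Thus the required blocklength for the GADC with $0<N<1$ is finite for $\gamma<1/2$ and unbounded as $\gamma\uparrow1/2$. To our knowledge, its order of growth was not known. We determine it here, including the constant in the exponent.

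\subsection{Main results}

Let $n_Q(\gamma,N)$ be the least $n$ with $Q^{(1)}(\cA_{\gamma,N}^{\ox n})>0$. Define $n_P(\gamma,N)$ in the same way from the private information $P^{(1)}$, and $n_D(\gamma,N)$ from the quantity $D^{(1)}_\to$ evaluated on $n$ copies of the Choi state.

\begin{shaded}
\begin{theorem}\label{thm:main}
Fix $0<N<1$ and put $c_N\coloneqq\frac{\pi^2}{2}\sqrt{N(1-N)}$. For each $\bullet\in\{Q,P,D\}$,
\begin{equation}
\lim_{\gamma\uparrow1/2}\ \sqrt{1-2\gamma}\,\ln n_\bullet(\gamma,N)=c_N .
\end{equation}
\end{theorem}
\end{shaded}

For example, at $\gamma=1/2-2^{-k}$ and fixed $N$, the first nonzero term in Eq.~\eqref{eq:reg} has an index that is doubly exponential in $k$. The theorem also gives the speed at which the \textit{$n$-shot threshold}
\[
\gamma_n(N)\coloneqq\sup\{\gamma:Q^{(1)}(\cA_{\gamma,N}^{\ox n})>0\}
\]
converges. Recall that the BB84 channel applies independent bit and phase flips, each with probability $q$.

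\begin{shaded}
\begin{corollary}\label{cor:thr}
For fixed $0<N<1$ and $n\to\infty$, the $n$-shot thresholds of the GADC and of the BB84 channel are, respectively,
\begin{equation}
\gamma_n(N)=\frac12-\frac{\pi^4N(1-N)+o(1)}{8\ln^2n},\qquad
q_n=\frac{2-\sqrt2}{4}-\frac{\sqrt2\,\pi^4+o(1)}{128\ln^2n}.
\end{equation}
The same formulas hold with $P^{(1)}$ in place of $Q^{(1)}$.
\end{corollary}
\end{shaded}

Asymptotically, squaring the blocklength therefore divides the distance to the true threshold only by four, regardless of the ansatz or the algorithm.

For upper bounds on $\gamma_n$, we prove that the entire $n$-copy landscape is convex, so that its maximum is the value zero taken on pure inputs (cf.~Proposition~\ref{prop:convex}). This criterion is not specific to the GADC, and we also apply it to the depolarizing channel (cf.~Proposition~\ref{prop:dep}).

For lower bounds on $\gamma_n$, we use two pure inputs that the receiver distinguishes much better than the environment does, as in~\cite{ABL+26}. We work at finite $n$ and obtain one of the two inputs from a least-squares problem. Its residual is controlled by a quantitative form of the Phragm\'en--Lindel\"of argument behind Hardy's uncertainty principle~\cite{Har33} (cf.~Lemma~\ref{lem:hardy}).

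\subsection{Structure of the paper}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:upper} proves the converse and Section~\ref{sec:lower} constructs the code states. The two are combined in Section~\ref{sec:final}, and Section~\ref{sec:conclu} lists what remains open.

\section{Preliminaries}\label{sec:pre}

All systems are finite-dimensional and entropies are measured in nats. We write $\cL(A)$ for the operators on $\cH_A$ and $\cN^\dag$ for the adjoint of a channel, and we omit identity factors. A Stinespring isometry $V:\cH_A\to\cH_B\ox\cH_E$ of $\cN$ defines the complementary channel $\cN^c$. The channel has \textit{full Kraus rank} if a minimal dilation has $|E|=|A||B|$. With $I_c(\rho,\cN)\coloneqq H(\cN(\rho))-H(\cN^c(\rho))$, the coherent and private information are
\begin{equation}
Q^{(1)}(\cN)=\max_\rho I_c(\rho,\cN),\qquad
P^{(1)}(\cN)=\max_{\{p_x,\rho_x\}}\Big[I_c\Big(\sum_xp_x\rho_x,\cN\Big)-\sum_xp_xI_c(\rho_x,\cN)\Big].
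\end{equation}
For a bipartite state, $D^{(1)}_\to$ is the largest average of $I(A'\rangle B)=H(B)-H(A'B)$ over the outcomes of an instrument $A\to A'$.

\begin{shaded}
\begin{fact}\label{fact:basic}
We have $0\le Q^{(1)}(\cN)\le P^{(1)}(\cN)$, and both vanish if $I_c(\cdot,\cN)$ is convex. The Choi state of $\cN$ has $D^{(1)}_\to>0$ if and only if $Q^{(1)}(\cN)>0$.
\end{fact}
\end{shaded}
\begin{proof}
The first sentence holds because $I_c$ vanishes on pure states. Each outcome of an instrument leaves a state of the form $(\mathrm{id}\ox\cN)(\omega)$. If its coherent information is positive, then by convexity the same is true for a pure component of $\omega$. Conversely, Alice can prepare any pure $\omega$ with positive probability by a filter. On failure she replaces her system by a pure state, which contributes zero.
\end{proof}

Let $\sigma=\ketbra01$ and $Z=\mathrm{diag}(1,-1)$. The GADC is the qubit channel determined by
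\begin{equation}\label{eq:gadc}
\cA_{\gamma,N}^\dag(\sigma)=t\sigma,\qquad
\cA_{\gamma,N}^\dag(\sigma^\dag\sigma)=t^2\sigma^\dag\sigma+\gamma N\1,\qquad t\coloneqq\sqrt{1-\gamma}.
\end{equation}
For $0<\gamma,N<1$ its Kraus operators are nonzero multiples of $\mathrm{diag}(1,t)$, $\mathrm{diag}(t,1)$, $\sigma$ and $\sigma^\dag$, so it has full Kraus rank. Exchanging $\ket0$ and $\ket1$ replaces $N$ by $1-N$. Throughout,
\[
\delta\coloneqq1-2\gamma,\qquad\text{so that}\quad 2t^2=1+\delta .
\]

We use two standard results. The first is the bound $H(M|E)\ge-\ln p_{\rm guess}(M|E)$ for a classical register $M$~\cite{Tom16}. The second is the one-variable case of the Ohsawa--Takegoshi extension theorem.

\begin{lemma}[\cite{OT87}]\label{lem:OT}
There is an absolute constant $C_{\rm OT}$ with the following property. For every subharmonic function $\varphi$ on $\CC$ with $\varphi(0)=0$, there is an entire function $f$ with $f(0)=1$ and
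\[
\int_\CC\frac{|f(\zeta)|^2e^{-\varphi(\zeta)}}{(1+|\zeta|^2)^2}\,d^2\zeta\le C_{\rm OT}.
\]
\end{lemma}

\section{Upper bounds on the $n$-shot threshold}\label{sec:upper}

In this section we show that the environment is less noisy than the receiver, in the sense of~\cite{Wat12}, up to an exponentially large blocklength. Transferring observables between the two outputs by maps that need not be physical is an idea used, for other purposes, in~\cite{ZW26,MF26}. Here we use an analytic family of such maps on a strip. It contracts one operator ordering on the upper edge and the opposite ordering on the lower edge.

\subsection{Exchange pairs}

Let $\cN$ have full Kraus rank, let $V$ be a minimal Stinespring isometry, and put $\Pi=VV^\dag$.

\begin{definition}[Exchange pair]
Let $C=\Pi+C^\perp$ and $D=\Pi+D^\perp$, where $C^\perp$ and $D^\perp$ are operators on the range of $\1-\Pi$. We call $(C,D)$ an exchange pair if
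\begin{equation}\label{eq:exch}
V^\dag Y'CYV=V^\dag YDY'V\qquad\text{for all }Y,Y'\in\cL(B).
\end{equation}
\end{definition}

\begin{shaded}
\begin{lemma}\label{lem:lift}
For an exchange pair $(C,D)$ there is a linear map $\cJ:\cL(B)\to\cL(E)$, depending linearly on $C$, such that $\cJ(Y)V=CYV$ and $V^\dag\cJ(Y)=V^\dag YD$ for all $Y$.
\end{lemma}
\end{shaded}
\begin{proof}
The map $J\mapsto JV$ from $\cL(E)$ to the operators $\cH_A\to\cH_B\ox\cH_E$ is injective, since the Kraus operators are linearly independent. Both spaces have dimension $|E|^2$, so the first identity defines $\cJ$. As $\cJ(Y)$ commutes with every $Y'\in\cL(B)$,
\[
V^\dag\cJ(Y)Y'V=V^\dag Y'CYV=V^\dag YDY'V .
\]
By minimality the vectors $Y'V\ket\psi$ span $\cH_B\ox\cH_E$, which gives the second identity.
\end{proof}

\subsection{Convexity of the multi-copy coherent information}

Let $\mathbb S=\{z:|\im z|\le1/4\}$ and write $\xi=\re z$. Call a function on $\mathbb S$ \textit{regular} if it is bounded, continuous, and analytic in the interior.

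\begin{shaded}
\begin{proposition}\label{prop:convex}
Let $\cN$ have full Kraus rank, and let $0<\theta<1$, $0<\kappa<2\pi$ and $\nu>0$. Suppose that $(C_z,D_z)_{z\in\mathbb S}$ is a regular family of exchange pairs with
\begin{equation}\label{eq:hyp}
\|C^\perp_{\xi+i/4}\|_\infty,\ \|D^\perp_{\xi-i/4}\|_\infty\le\theta\exp(\nu\cosh\kappa\xi)\qquad(\xi\in\RR).
\end{equation}
Then $I_c(\cdot,\cN^{\ox n})$ is convex whenever
\begin{equation}\label{eq:beta}
\beta\coloneqq\frac{n\nu}{\cos(\kappa/4)}\le\Big(\frac{1-\theta}{68}\Big)^4 .
\end{equation}
\end{proposition}
\end{shaded}

\begin{proof}
For a positive definite state $\tau$ with eigenvalues $\tau_j$ and a Hermitian $X$, put
\[
g_\tau(X)\coloneqq-\frac{d^2}{ds^2}H(\tau+sX)\Big|_{s=0}=\sum_{j,k}\frac{\ln\tau_j-\ln\tau_k}{\tau_j-\tau_k}|X_{jk}|^2 .
\]
We use a variational formula of the type in~\cite{Kos86,LR99}. With $m(v)=(2\cosh\frac v2)^{-1/2}$,
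\begin{equation}\label{eq:var}
g_\tau(X)=\max_F\int_\RR\Big[2m(v)\re\tr F(v)^\dag X-e^{v/2}\tr\tau F(v)^\dag F(v)-e^{-v/2}\tr\tau F(v)F(v)^\dag\Big]dv,
\end{equation}
where $F$ ranges over matrix functions with $e^{|v|/4}F\in L^2$. Indeed, completing the square in each entry shows that the maximizer is
\begin{equation}\label{eq:opt}
F(v)=m(v)^3\,Y(v),\qquad Y(v)_{jk}=\frac{(1+e^v)X_{jk}}{\tau_j+e^v\tau_k},
\end{equation}
and $\int_0^\infty(1+a)^{-1}(\tau_j+a\tau_k)^{-1}da=(\ln\tau_j-\ln\tau_k)/(\tau_j-\tau_k)$.

In the rest of this proof, $V$ and $\Pi$ denote their $n$-th tensor powers. Fix a positive definite input $\rho$ and a traceless Hermitian perturbation of it. Let $\rho_B,\rho_E$ and $X_B,X_E$ be their images at the two outputs. Both $\rho_B$ and $\rho_E$ are positive definite. By continuity of $I_c$, it suffices to prove $g_{\rho_E}(X_E)\ge g_{\rho_B}(X_B)$.

Put $\omega=V\rho V^\dag$. For operators on $B^nE^n$ define
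\begin{align*}
\langle W,Y\rangle_+&=\tr\omega W^\dag Y,& |Y|_+^2&=\tr\omega Y^\dag(\1-\Pi)Y,\\
\langle W,Y\rangle_-&=\tr\omega YW^\dag,& |Y|_-^2&=\tr\omega Y(\1-\Pi)Y^\dag .
\end{align*}
The differences $\langle Y,Y\rangle_\pm-|Y|_\pm^2$ are nonnegative and depend only on $V^\dag YV$. If $V^\dag YV=0$, then $|\langle W,Y\rangle_\pm|\le|W|_\pm|Y|_\pm$.

\medskip\noindent\textit{Step 1: maps from $B^n$ to $E^n$.}
Let $\chi(z)=\exp(-\beta\cosh\kappa z)$. On $\mathbb S$ we have $\re\cosh\kappa z\ge\cos(\kappa/4)\cosh\kappa\xi$, and so
\begin{equation}\label{eq:chi}
|\chi(z)|\le e^{-n\nu\cosh\kappa\xi},\qquad
|1-\chi(z)|\le\min\{2,\beta e^{2\pi|\xi|}\}\le2\beta^{1/4}e^{\pi|\xi|/2}.
\end{equation}
Put $\cK_z=\chi(z)\cJ_z^{\ox n}$, with $\cJ_z$ from Lemma~\ref{lem:lift}. The operator $C_z^{\ox n}$ commutes with $\Pi$ and is the identity on its range. On the orthogonal complement its norm is $\max_{1\le k\le n}\|C_z^\perp\|_\infty^k$. The same statements hold for $D_z$. Therefore
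\begin{equation}\label{eq:K}
V^\dag\cK_z(Y)V=\chi(z)\,V^\dag YV,\qquad|\cK_{\xi\pm i/4}(Y)|_\pm\le\theta|Y|_\pm .
\end{equation}
Now define
\[
\cK_*=\int_\RR e^{-\xi^2}\cK_\xi\,d\xi\ \Big/\int_\RR e^{-\xi^2}\chi(\xi)\,d\xi .
\]
By Eqs.~\eqref{eq:beta} and~\eqref{eq:chi}, the denominator is at least $\sqrt\pi\,(1-4e^{\pi^2/16}\beta^{1/4})\ge0.8\sqrt\pi$. The contour in the numerator can be moved to either edge of $\mathbb S$, where $|e^{-z^2}|=e^{1/16}e^{-\xi^2}$. Hence, for both signs,
\begin{equation}\label{eq:Kstar}
V^\dag\cK_*(Y)V=V^\dag YV,\qquad|\cK_*(Y)|_\pm\le2|Y|_\pm .
\end{equation}

\medskip\noindent\textit{Step 2: a commutator bound.}
Let $W,Y\in\cL(B^n)$. Since $\cK_*(Y)$ commutes with $W^\dag$, replacing $Y$ by $Y-\cK_*(Y)$ does not change $\langle W,Y\rangle_+-\langle W,Y\rangle_-$. Eq.~\eqref{eq:Kstar} then gives
\begin{equation}\label{eq:comm}
\big|\langle W,Y\rangle_+-\langle W,Y\rangle_-\big|\le3\big(|W|_+|Y|_++|W|_-|Y|_-\big).
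\end{equation}

\medskip\noindent\textit{Step 3: the receiver's maximizer has little weight at high frequencies.}
Let $F=m^3Y$ be the maximizer~\eqref{eq:opt} for $(\rho_B,X_B)$. It is analytic for $|\im v|<\pi$, and it is $O(e^{-3|\re v|/4})$ for $|\im v|\le\pi/2$. For all $W\in\cL(B^n)$,
\[
e^v\langle W,Y(v)\rangle_++\langle W,Y(v)\rangle_-=(1+e^v)\tr W^\dag X_B .
\]
Fix a real $v$, and put $a=e^v$ and $W=Y(v\pm i\pi/2)-Y(v)$. Using the last identity at both points gives
\[
\pm ia\langle W,W\rangle_++\langle W,W\rangle_-=\frac{a(1\mp i)}{1+a}\big(\langle W,Y(v)\rangle_+-\langle W,Y(v)\rangle_-\big).
\]
Write $|\cdot|_a^2=a|\cdot|_+^2+|\cdot|_-^2$. The left side has modulus at least $|W|_a^2/\sqrt2$. By Eq.~\eqref{eq:comm} and $a/(1+a)\le\min\{a,1\}$, the right side has modulus at most $3\sqrt2\,|W|_a|Y(v)|_a$. Thus $|W|_a\le6|Y(v)|_a$. Since $|m(v\pm i\pi/2)|\le2^{1/4}m(v)$, it follows that
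\begin{equation}\label{eq:shift}
|F(v\pm i\pi/2)|_a\le12\,|F(v)|_a .
\end{equation}

The Fourier transform $\widehat F(z)=\int F(v)e^{-izv}dv$ is regular on $\mathbb S$ and decays exponentially in $|\xi|$. By Plancherel's theorem,
\begin{equation}\label{eq:norm}
\|\widehat F\|^2\coloneqq\frac1{2\pi}\sum_\pm\int_\RR|\widehat F(\xi\pm i/4)|_\pm^2\,d\xi=\sum_\pm\int_\RR e^{\pm v/2}|F(v)|_\pm^2\,dv .
\end{equation}
The transform of $F(\cdot\pm i\pi/2)$ is $e^{\mp\pi z/2}\widehat F(z)$. Hence Eq.~\eqref{eq:shift} yields
\begin{equation}\label{eq:tail}
\|e^{\pi|\xi|/2}\widehat F\|\le12\sqrt2\,\|\widehat F\|\le17\|\widehat F\| .
\end{equation}

\medskip\noindent\textit{Step 4: a trial function for the environment.}
Let $G:\RR\to\cL(E^n)$ have Fourier transform
\[
\widehat G(z)=\cK_z(\widehat F(z))+(1-\chi(z))\,\cK_*(\widehat F(z)).
\]
This function is regular and decays exponentially, so Eq.~\eqref{eq:norm} holds for $G$ as well. By Eqs.~\eqref{eq:K} and~\eqref{eq:Kstar}, $V^\dag G(v)V=V^\dag F(v)V$ for every $v$. Inserting $G$ into Eq.~\eqref{eq:var} therefore gives
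\[
g_{\rho_E}(X_E)-g_{\rho_B}(X_B)\ge\|\widehat F\|^2-\|\widehat G\|^2 .
\]
Finally, Eqs.~\eqref{eq:chi}--\eqref{eq:Kstar} and~\eqref{eq:tail} give
\[
\|\widehat G\|\le\theta\|\widehat F\|+2\|(1-\chi)\widehat F\|\le(\theta+68\beta^{1/4})\|\widehat F\|\le\|\widehat F\|.\qedhere
\]
\end{proof}

\subsection{The generalized amplitude damping channel}

We first find the exchange pairs, and then solve the scalar problem to which they reduce Eq.~\eqref{eq:hyp}.

\begin{shaded}
\begin{lemma}\label{lem:pairs}
Let $0<\gamma,N<1$. The GADC has operators $C(c_1,c_2)=\Pi+C^\perp$, polynomial in $c_1,c_2\in\CC$, with $\|C^\perp\|_\infty=\max\{|c_1|,|c_2|,|c_1c_2|\}$, such that $(C(c_1,c_2),C(d_1,d_2))$ is an exchange pair whenever
\begin{equation}\label{eq:lin}
Nc_2-(1-N)d_1=Nd_2-(1-N)c_1=\frac{1-\gamma}{\gamma}.
\end{equation}
\end{lemma}
\end{shaded}
\begin{proof}
Put $\alpha_1=\sqrt{\gamma(1-N)}$ and $\alpha_2=\sqrt{\gamma N}$. On three qubits let
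\[
b=t\,\sigma\ox\1\ox\1+\alpha_1Z\ox\sigma\ox\1+\alpha_2Z\ox Z\ox\sigma^\dag,\qquad V=\1\ox\ket{00}.
\]
Then $b^2=0$ and $bb^\dag+b^\dag b=\1$. The space therefore factors as $\cH_B\ox\cH_E$ with $b=\sigma_B$ and $|E|=4$. Writing $e=b^\dag b$, we have
\begin{align*}
bV&=t\sigma\ox\ket{00}+\alpha_2Z\ox\ket{01},\qquad
b^\dag V=t\sigma^\dag\ox\ket{00}+\alpha_1Z\ox\ket{10},\\
eV&=(t^2\sigma^\dag\sigma+\alpha_2^2\1)\ox\ket{00}+t\alpha_1\sigma\ox\ket{10}+t\alpha_2\sigma^\dag\ox\ket{01}+\alpha_1\alpha_2\1\ox\ket{11}.
\end{align*}
Comparison with Eq.~\eqref{eq:gadc} shows that $V$ is a minimal dilation of the GADC. Define
\[
C(c_1,c_2)=\1\ox\ketbra{00}{00}+c_1Z\ox\ketbra{10}{10}+c_2Z\ox\ketbra{01}{01}-c_1c_2\1\ox\ketbra{11}{11}.
\]
Let $\Gamma(Y',Y)=V^\dag Y'C(c_1,c_2)YV$, $p=\alpha_2^2c_2$ and $q=t^2+\alpha_1^2c_1$. Multiplying out gives $\Gamma(b,b)=\Gamma(b^\dag,b^\dag)=0$, $\Gamma(\1,Y)=\Gamma(Y,\1)=V^\dag YV$, and
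\begin{gather*}
\begin{aligned}
\Gamma(b^\dag,b)&=t^2\sigma^\dag\sigma+pZ,&\quad\Gamma(e,b)&=t(\alpha_2^2+p)\sigma,&\quad\Gamma(b^\dag,e)&=t(\alpha_2^2+p)\sigma^\dag,\\
\Gamma(b,b^\dag)&=t^2\sigma^\dag\sigma+qZ,&\Gamma(b,e)&=t(\alpha_2^2+q)\sigma,&\Gamma(e,b^\dag)&=t(\alpha_2^2+q)\sigma^\dag,
\end{aligned}\\
\Gamma(e,e)=(\alpha_2^4-pq)\1+t^2(2\alpha_2^2+p+q)\sigma^\dag\sigma .
\end{gather*}
Thus exchanging the two arguments of $\Gamma$ amounts to exchanging $p$ and $q$. Eq.~\eqref{eq:lin} says exactly that $(d_1,d_2)$ gives the exchanged values.
\end{proof}

\begin{shaded}
\begin{lemma}\label{lem:discs}
Fix $N,\eta\in(0,1)$ and put $\kappa=2\pi(1-\eta)$. For $R>1$ close to $1$, there are regular functions $f_\pm$ with
\[
Nf_++(1-N)f_-=R,\qquad|f_\pm(\xi\pm i/4)|\le\exp(\nu\cosh\kappa\xi),
\]
where $\ln(1/\nu)=\big((1-\eta)^2+o(1)\big)\,\pi^2\sqrt{N(1-N)/(2(R-1))}$ as $R\downarrow1$.
\end{lemma}
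\end{shaded}
\begin{proof}
By continuity there are $\ell_+,\ell_->0$ with
\[
N\sinh\ell_+=(1-N)\sinh\ell_-,\qquad N\cosh\ell_++(1-N)\cosh\ell_-=R .
\]
Their sum $\ell$ satisfies $R^2=1+2N(1-N)(\cosh\ell-1)$, so $\ell^2\sim2(R-1)/(N(1-N))$. Put $\zeta=\ell z+i(\ell_+-\ell_-)/4$ and
\[
g_\pm(z)=\frac{\cos(\zeta\mp i\ell_\pm)}{\cos\zeta}=\cosh\ell_\pm\pm i\sinh\ell_\pm\tan\zeta .
\]
Then $Ng_++(1-N)g_-=R$. On $\im z=\pm1/4$ we have $\zeta\mp i\ell_\pm=\bar\zeta$, so $|g_\pm|=1$ there.

It remains to avoid the poles. Let $L=(1-\eta)\pi/(2\ell)$. On the rectangle $\{z\in\mathbb S:|\xi|\le L\}$ we have $|g_\pm|\le2$ and $|g_\pm'|\le1$ once $\ell$ is small. Define
\[
\varphi(z)=\frac1{2\pi}\ln\frac{e^{2\pi z}+e^{-2\pi L}}{1+e^{2\pi(z-L)}}
=z+\frac{\ln(1+e^{-2\pi(z+L)})-\ln(1+e^{2\pi(z-L)})}{2\pi}.
\]
For $z\in\mathbb S$ the number $e^{2\pi z}$ has nonnegative real part, so the first quotient lies in the disc with diameter $[e^{-2\pi L},e^{2\pi L}]$. Hence $\varphi$ maps $\mathbb S$ into the rectangle. The second expression gives $|\varphi(z)-z|\le e^{2\pi(|\xi|-L)}$. Put $f_\pm=g_\pm\circ\varphi$. Treating $|\xi|\le L$ and $|\xi|>L$ separately, we get $|f_\pm(\xi\pm i/4)|\le1+e^{\kappa(|\xi|-L)}$. So $\nu=2e^{-\kappa L}$ works.
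\end{proof}

\begin{shaded}
\begin{theorem}\label{thm:converse}
Fix $0<N<1$ and $c<c_N$. For all sufficiently small $\delta>0$ and all $n\le\exp(c/\sqrt\delta)$, the function $I_c(\cdot,\cA_{\gamma,N}^{\ox n})$ is convex.
\end{theorem}
\end{shaded}
\begin{proof}
Choose $\eta$ with $(1-\eta)^2c_N>c$. Let $\theta=1-\delta^2$ and $R=(1-\gamma)/(\gamma\theta)$, so that $R-1\sim2\delta$. Lemma~\ref{lem:discs} gives $f_\pm$ with $\ln(1/\nu)\sim(1-\eta)^2c_N/\sqrt\delta$. By Lemma~\ref{lem:pairs},
\[
C_z=C\big({-\theta f_-(-z)},\,\theta f_+(z)\big),\qquad D_z=C\big({-\theta f_-(z)},\,\theta f_+(-z)\big)
\]
is a regular family of exchange pairs. It satisfies Eq.~\eqref{eq:hyp} with $2\nu$ in place of $\nu$. Since $n\nu$ is smaller than every power of $\delta$, Proposition~\ref{prop:convex} applies.
\end{proof}

\subsection{A further example}

Let $\cD_p$ apply each Pauli matrix $\sigma_1,\sigma_2,\sigma_3$ with probability $p/3$.

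\begin{shaded}
\begin{proposition}\label{prop:dep}
There is $c>0$ such that, for all $p<1/4$ sufficiently close to $1/4$, we have $Q^{(1)}(\cD_p^{\ox n})=P^{(1)}(\cD_p^{\ox n})=0$ whenever $n\le\exp(c/\sqrt{1-4p})$.
\end{proposition}
\end{shaded}
\begin{proof}
Put $\lambda=1-4p/3$ and $\delta'=1-4p$. The Hermitian block matrix $\Sigma=(\frac12[\sigma_j,\sigma_k])_{j,k}$ has eigenvalues $-1$ and $2$. The block row $W=((\1-\Pi)\sigma_jV)_j$ satisfies $W^\dag W=(1-\lambda^2)\1+\lambda(1-\lambda)\Sigma$. It is therefore a bijection from $\CC^6$ onto the range of $\1-\Pi$. Define $C(x)$ by
\[
W^\dag C(x)^\perp W=-\tfrac14\lambda^2\big(\1+(1+3x)\Sigma\big).
\]
Then $(V^\dag\sigma_jC(x)\sigma_kV)_{j,k}=\frac34\lambda^2(\1+(1-x)\Sigma)$. Since $\Sigma_{kj}=-\Sigma_{jk}$, the pair $(C(x),C(y))$ is an exchange pair whenever $x+y=2$. The operator $C(x)^\perp$ is normal, with eigenvalues
\[
\frac{3\lambda^2x}{4(1-\lambda)}=(1+O(\delta'))\,x,\qquad
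-\frac{3\lambda^2(1+2x)}{4(1-\lambda)(1+3\lambda)}=-(1+O(\delta'))\,\frac{1+2x}{3}.
\]
Apply Lemma~\ref{lem:discs} with $N=\eta=1/2$ and $R=1+K\delta'$, and take $x=f_+/R$, $y=f_-/R$. For a sufficiently large constant $K$, Eq.~\eqref{eq:hyp} holds with $\theta=1-\delta'$. The claim follows from Proposition~\ref{prop:convex} and Fact~\ref{fact:basic}.
\end{proof}

\section{Lower bounds on the $n$-shot threshold}\label{sec:lower}

In this section we prove the matching statement.

\begin{shaded}
\begin{theorem}\label{thm:direct}
Fix $0<N<1$ and $c>c_N$. For all sufficiently small $\delta>0$ and $n=\lceil\exp(c/\sqrt\delta)\rceil$, some input $\rho$ of rank two has $I_c(\rho,\cA_{\gamma,N}^{\ox n})>0$.
\end{theorem}
\end{shaded}

By symmetry we assume $N\le1/2$. We write $\ve=\sqrt\delta$ and $c=c_N+3\eta$. Constants in $O(\cdot)$ may depend on $N$, $\eta$ and the $\delta$-independent choices made below, but on nothing else. The parameter $\delta$ is always taken sufficiently small.

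\subsection{Rank-two code states}

Both the receiver's knowledge and the environment's ignorance can be certified by operators on $B$.

\begin{shaded}
\begin{lemma}\label{lem:rank2}
Let $\phi,\psi$ be input vectors for a channel $\cN$, not necessarily normalized, and let $\mathcal Z=\|\phi\|^2+\|\psi\|^2$. For a projection $T$ and an operator $Y$ on $B$, put
\[
e_B=\bra\phi\cN^\dag(\1-T)\ket\phi+\bra\psi\cN^\dag(T)\ket\psi,\qquad
e_E=\frac{|\bra\phi\cN^\dag(Y)\ket\psi|^2}{\bra\phi\cN^\dag(YY^\dag)\ket\phi+\bra\psi\cN^\dag(Y^\dag Y)\ket\psi}.
\]
If $e_B\,(1+\ln(\mathcal Z/e_B))<e_E$, then $\rho=(\ketbra\phi\phi+\ketbra\psi\psi)/\mathcal Z$ has $I_c(\rho,\cN)>0$.
\end{lemma}
\end{shaded}
\begin{proof}
Let $M$ label the two pure inputs. Then $I_c(\rho,\cN)=H(M|E)-H(M|B)$. Measuring $T$ guesses $M$ with error probability $e_B/\mathcal Z$, so Fano's inequality gives $\mathcal ZH(M|B)\le e_B(1+\ln(\mathcal Z/e_B))$. For every projection $P$ on $E$,
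\[
\langle V\phi,YV\psi\rangle=\langle(\1-P)V\phi,YV\psi\rangle+\langle Y^\dag V\phi,PV\psi\rangle .
\]
By Cauchy--Schwarz, $\|(\1-P)V\phi\|^2+\|PV\psi\|^2\ge e_E$. Projective measurements are optimal for guessing a bit, so $H(M|E)\ge-\ln(1-e_E/\mathcal Z)\ge e_E/\mathcal Z$.
\end{proof}

We will take $\phi=\ket0^{\ox n}$ and study $T$ and $Y$ on the product vectors $\ket{e_w}^{\ox n}$, where
\[
\ket{e_w}=\ket0+w\ket1,\qquad w=x+iy=re^{i\vartheta},\qquad s=\ln r .
\]
The unnormalized output $\rho_w=\cA_{\gamma,N}(\ketbra{e_w}{e_w})$ has trace $1+r^2$ and equals
\begin{equation}
\rho_w=\begin{pmatrix}p_0+O(r^2)&t\bar w\\ tw&p_1+O(r^2)\end{pmatrix},\qquad p_1=\gamma N,\quad p_0=1-p_1 .
\end{equation}

\subsection{A quantitative uncertainty principle}\label{sec:hardy}

\paragraph{Choice of scales.}
Fix $K\ge2$ with $1000/K\le\eta/3$. Let $\lambda\in(3/4,1)$, and let $h\ge0$ be a smooth function with compact support in $(0,K)$ such that $h(b)\le h_*(b)\coloneqq\frac{1-2N}{2N(1-N)}b$ on that interval. Consider the differential equation
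\begin{equation}\label{eq:ode}
\frac{db}{d\tau}=\frac4\pi\Big(\lambda+\big(b+(1-N)h(b)\big)\big(b-Nh(b)\big)\Big),\qquad b(0)=0 .
\end{equation}
For $b\ge0$ both factors of the product are nonnegative, and for $b<0$ the product is $b^2$. So the solution increases from $-1$ to $K$ on a finite interval $[\tau_-,\tau_+]$. For $h=h_*$ the product would equal $b^2/(4N(1-N))$, and
\[
\frac\pi4\int_0^\infty\frac{db}{1+b^2/(4N(1-N))}=\frac{c_N}2 .
\]
By dominated convergence we can therefore fix $\lambda$ and $h$, independently of $\delta$, so that $\tau_+\le c_N/2+\eta/3$.

Define logarithmic radii $s_-<s_0<s_1<s_2$ by
\[
s_2=\ln\delta,\qquad s_1=s_2+100-\frac{1000}{\ve K},\qquad s_0=s_1-\frac{\tau_+}\ve,\qquad s_-=s_0+\frac{\tau_-}\ve .
\]
Then $-s_0\le(c_N/2+\eta)/\ve$, and hence
\begin{equation}\label{eq:size}
ne^{2s_0}\ge e^{\eta/\ve}.
\end{equation}
For $s\in[s_-,s_1]$ and $b=b(\ve(s-s_0))$, put
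\[
A(s)=\ve\big(b+(1-N)h(b)\big),\qquad \mathsf H(s)=\ve h(b),
\]
and extend $\mathsf H$ by zero to $\RR$. The $j$-th derivatives of $A$ and $\mathsf H$ are $O(\ve^{j+1})$. Eq.~\eqref{eq:ode} becomes
\begin{equation}\label{eq:ric}
\tfrac\pi2A'=2\lambda\delta+2A(A-\mathsf H)+\tfrac\pi2(1-N)\mathsf H' .
\end{equation}
With $\mathsf H$ and $\mathsf H'$ evaluated at $s=\ln r$, define
\begin{equation}
\Phi_1(w)=y^2-\delta x^2,\qquad
\Phi_2(w)=(|x|+\mathsf H|y|)^2-\big(\delta+\tfrac\pi2(1-N)\mathsf H'\big)y^2 .
\end{equation}

\paragraph{Almost harmonic functions.}
For functions $F,G$ of $s$, let
\[
\mathsf P[F,G]=r^2\big(F\sin2\vartheta+(\vartheta F'+G)\cos2\vartheta\big).
\]
The identity $\Delta(r^2f)=4f+4\partial_sf+\partial_s^2f+\partial_\vartheta^2f$ gives
\begin{equation}\label{eq:lap}
\Delta\mathsf P[F,G]=F''\sin2\vartheta+\big(\vartheta(4F''+F''')+4G'+G''\big)\cos2\vartheta .
\end{equation}

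\begin{shaded}
\begin{lemma}\label{lem:hardy}
Let $u$ be subharmonic on $\CC$, and suppose that for $0<r\le\delta$,
\begin{equation}\label{eq:obst}
u\le\Phi_1+O(\ve^3r^2)\qquad\text{and}\qquad u\le\Phi_2+O(\ve x^2+\ve^3r^2).
\end{equation}
Then $u(0)\le-\frac15\delta e^{2s_0}$ for sufficiently small $\delta$.
\end{lemma}
\end{shaded}
\begin{proof}
The hypotheses are invariant under reflection in either axis, so it suffices to bound $u$ in the first quadrant. The first hypothesis implies $u\le2y^2\le2r^2$. We apply the maximum principle twice.

\medskip\noindent\textit{Step 1: from $s_2$ to $s_1$.}
The function $\mathsf H$ vanishes for $s\ge s_1'\coloneqq s_1-c_1/\ve$, for some constant $c_1>0$. Hence $u\le2\min\{x^2,y^2\}$ for $s_1'\le s\le s_2$. Put
\[
F(s)=\frac{100}{100+s_2-s},\qquad S_1=\mathsf P[F,-\tfrac\pi4F']-10^{-4}r^2F^3 .
\]
Here $0<F\le1$, $F'=F^2/100$, and all derivatives of $F$ are positive. Since $(\vartheta-\pi/4)\cos2\vartheta\le0$ in the quadrant, Eq.~\eqref{eq:lap} gives $\Delta S_1\le F''-4\cdot10^{-4}F^3<0$. Also,
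\[
|S_1/r^2-F\sin2\vartheta|\le F^2/100 .
\]
Consider the region $s_1'\le s\le s_2$, $F/2\le\vartheta\le\pi/2-F/2$. If $F/2\le\vartheta\le\min\{F,\pi/4\}$, then
\[
F\sin2\vartheta-\sin^2\vartheta\ge(4/\pi-1)F\vartheta\ge F^2/10 .
\]
Together with its mirror image about $\vartheta=\pi/4$, this gives $u\le2S_1$ on the two sides of the region and on its outer arc, where $F=1$. On the inner arc, $u\le2S_1+4e^{2s_1'}$. The last inequality thus holds throughout the region. At $s=s_1$ we have $F=\ve K/10=A/10$, so
\begin{equation}\label{eq:outer}
u/r^2\le\tfrac15A\sin2\vartheta+\tfrac1{5000}A^2+O(\ve^3)\qquad(s=s_1,\ A\le\vartheta\le\pi/2-A).
\end{equation}

\medskip\noindent\textit{Step 2: from $s_1$ to $s_0$.}
Consider the region $s_-\le s\le s_1$, $A\le\vartheta\le\pi/2-(A-\mathsf H)$. For $s<s_0$ it is slightly wider than the quadrant, and $\mathsf H=0$ there. For $s\ge s_0$ we have $A\ge\mathsf H\ge0$. By Eq.~\eqref{eq:lap},
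\[
S_2=\mathsf P[A,-\lambda\delta-A^2]-C_1\ve^3r^2
\]
is superharmonic in this region for a sufficiently large constant $C_1$. We compare $u$ and $S_2$ on the boundary, omitting errors $O(\ve^3)$.
\begin{itemize}
\item On $\vartheta=A$, we have $S_2/r^2=A^2-\lambda\delta$. The first hypothesis gives $u/r^2\le A^2-\delta$.
\item On $\vartheta=\pi/2-(A-\mathsf H)$, Eq.~\eqref{eq:ric} gives
\[
S_2/r^2=2A(A-\mathsf H)-\tfrac\pi2A'+\lambda\delta+A^2=A^2-\lambda\delta-\tfrac\pi2(1-N)\mathsf H' .
\]
The second hypothesis gives $u/r^2\le A^2-\delta-\frac\pi2(1-N)\mathsf H'$.
\item On $s=s_1$, we have $\mathsf H=\mathsf H'=0$, so $S_2/r^2\ge A\sin2\vartheta-A^2-\delta$. There $\frac45A\sin2\vartheta\ge\frac32A^2$ and $\delta\le A^2/4$. By Eq.~\eqref{eq:outer}, $(S_2-u)/r^2\ge A^2/5$.
\end{itemize}
In each case the margin is a positive constant times $\ve^2$, so $u\le S_2$. On the inner arc $u\le S_2+4e^{2s_-}$, and this inequality therefore holds in the whole region.

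At $s=s_0$ we have $A=\mathsf H=\mathsf H'=0$ and $A'=4\lambda\delta/\pi$. Hence, for all $0\le\vartheta\le\pi/2$,
\[
u(e^{s_0+i\vartheta})\le e^{2s_0}\big[-\lambda\delta\,(1-4\vartheta/\pi)\cos2\vartheta+O(\ve^3)\big].
\]
The mean of $(1-4\vartheta/\pi)\cos2\vartheta$ over this interval is $4/\pi^2$, and $4\lambda/\pi^2>0.3$. The sub-mean-value inequality on the circle $r=e^{s_0}$ completes the proof.
\end{proof}

\subsection{Two operators for the receiver}

We now construct $T$ and $Y$ with exponents $\Phi_1$ and $\Phi_2$. Recall that $\ln n=O(1/\ve)$.

\begin{shaded}
\begin{lemma}\label{lem:T}
There is a projection $T$ on $B^n$ with $\tr\rho_0^{\ox n}(\1-T)\le2e^{-(\ln n)^2/2}$ and $(\cA_{\gamma,N}^{\ox n})^\dag(T)\ge8^{-n}\1$, such that for $r\le\delta$,
\[
\ln\tr\rho_w^{\ox n}T\le n\big(\Phi_1(w)+O(\ve^3r^2)\big)+O(\ve^{-5}).
\]
\end{lemma}
\end{shaded}
\begin{proof}
Measure $\sigma+\sigma^\dag$ on every output, and let $T$ be the event that the sum of the outcomes has modulus at most $m=\sqrt n\ln n$. Under $\rho_w$, the outcomes $\pm1$ have weights $P_\pm=(1+r^2\pm2tx)/2$. The first claim is Hoeffding's inequality. The second holds because each one-site effect, pulled back to the input, is at least $\frac{1-t}2\1\ge\frac18\1$. Summing over at most $2^n$ accepted strings gives
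\[
\tr\rho_w^{\ox n}T\le(4P_+P_-)^{n/2}e^{2mr}\le\exp\big(n(r^2-2t^2x^2+r^4/2)+2mr\big).
\]
Finally, $r^2-2t^2x^2=\Phi_1$ and $2mr\le n\ve^3r^2+\ve^{-3}(\ln n)^2$.
\end{proof}

For $N=1/2$ we have $\mathsf H=0$, and the same test in the conjugate basis could serve as $Y$. To reach the constant $c_N$ for $N<1/2$ we use a collective operator.

\begin{shaded}
\begin{lemma}\label{lem:Y}
There is an operator $Y$ on $B^n$ with $\|Y\|_\infty^2=O(n)$ and $\tr\rho_0^{\ox n}Y\ge1/n$, such that for $0<r\le\delta$,
\[
\ln\tr\rho_w^{\ox n}Y^\dag Y\le n\big(\Phi_2(w)+O(\ve x^2+\ve^3r^2)\big)+O(\ln n).
\]
\end{lemma}
\end{shaded}
\begin{proof}
\textit{Step 1: a subharmonic weight.}
Write $\zeta=\zeta_1+i\zeta_2=|\zeta|e^{i\alpha}$. In the first quadrant of the $\zeta$-plane let $W=\mathsf P[2\mathsf H,-2\mathsf H^2]$, and extend $W$ evenly across both axes. It vanishes near $0$ and for $|\zeta|\ge\delta$. By Eq.~\eqref{eq:lap}, $\Delta W=O(\ve^3)$ off the axes. On the axes, its normal derivative into each adjacent quadrant is
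\[
|\zeta|\,(4\mathsf H+2\mathsf H')=|\zeta|\,\big(4\mathsf H(\ln|\zeta|+\tfrac12)+O(\ve^3)\big)\ge-O(\ve^3)|\zeta| .
\]
The function $W_0=\ln(1+|\zeta|^2)+\max_\pm\ln|1\pm i\zeta^2|$ is subharmonic. In the unit disc its Laplacian is at least $1$ off the axes, and its corresponding normal derivatives are at least $|\zeta|$. Hence, for a sufficiently large constant $C_2$ and any constant $C_3>0$,
\[
U=(1-C_3\ve^3)\big(\ln|1+\zeta^2|+W\big)+C_2\ve^3W_0
\]
is subharmonic on $\CC$, with $U(0)=0$.

In the first quadrant,
\[
\frac{\re\zeta^2+W}{|\zeta|^2}=1-2(\sin\alpha-\mathsf H\cos\alpha)^2+2\mathsf H^2\sin^2\alpha+2\alpha\mathsf H'\cos2\alpha\le1+O(\ve^3),
\]
because the last two terms are $O(\ve^2\sin\alpha)$ and $\sin\alpha\le|\sin\alpha-\mathsf H\cos\alpha|+O(\ve)$. On the support of $W$, this gives $\ln|1+\zeta^2|+W\le(1+O(\ve^3))\ln(1+|\zeta|^2)$. Off the support the same bound is immediate. As $W_0\le2\ln(1+|\zeta|^2)$, we can choose $C_3$ so that
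\begin{equation}\label{eq:U}
U(\zeta)\le\ln(1+|\zeta|^2)\qquad(\zeta\in\CC).
\end{equation}

\medskip\noindent\textit{Step 2: the operator.}
Let $j$ be an integer nearest to $p_1n$, and put $k=n-2j=(p_0-p_1)n+O(1)$. Apply Lemma~\ref{lem:OT} to $\varphi=kU$. By Eq.~\eqref{eq:U}, the resulting $f$ is a polynomial of degree at most $k$. It defines a functional $\bra f$ on $\Sym^k(\CC^2)$ through $\bra f\big(\ket{e_\zeta}^{\ox k}\big)=f(\zeta)$.

By Schur--Weyl duality, $(\CC^2)^{\ox n}$ has a summand $\Sym^k(\CC^2)\ox\CC^d$, with $d=\frac{k+1}{n-j+1}\binom nj$, on which every $\tau^{\ox n}$ acts as $(\det\tau)^j\Sym^k(\tau)\ox\1$. Let $Y=\ket0^{\ox k}\bra f\ox\1$ on this summand and $Y=0$ on its complement. For $\tau>0$ we have
\begin{equation}\label{eq:res}
\Sym^k(\tau)=\frac{k+1}{\pi\det\tau}\int_\CC\frac{\ketbra{e_\zeta}{e_\zeta}^{\ox k}}{\bra{e_\zeta}\tau^{-1}\ket{e_\zeta}^{k+2}}\,d^2\zeta .
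\end{equation}
For $\tau=\1$ this is the coherent-state resolution of the identity. The general case follows by the M\"obius change of variable induced by $\tau^{1/2}$. Eqs.~\eqref{eq:U} and~\eqref{eq:res} give $\|Y\|_\infty^2\le(k+1)C_{\rm OT}/\pi$. By Stirling's formula, $\tr\rho_0^{\ox n}Y=d\,p_0^{n-j}p_1^j$ is of order $n^{-1/2}$, and so it is at least $1/n$.

\medskip\noindent\textit{Step 3: reduction to a maximization.}
Put $a_0=\bra0\rho_w\ket0$ and $a_1=\det\rho_w/a_0$. Then
\[
a_0\bra{e_\zeta}\rho_w^{-1}\ket{e_\zeta}=1+\frac{a_0}{a_1}\Big|\zeta-\frac{tw}{a_0}\Big|^2\eqqcolon\Theta(\zeta).
\]
We have $d\,a_0^{n-j}a_1^j\le(a_0+a_1)^n$ and $1+|\zeta|^2=O(\Theta(\zeta))$. So Eq.~\eqref{eq:res} and Lemma~\ref{lem:OT} give
\begin{equation}\label{eq:sup}
\ln\tr\rho_w^{\ox n}Y^\dag Y\le n\ln(a_0+a_1)+k\sup_\zeta\big[U(\zeta)-\ln\Theta(\zeta)\big]+O(\ln n),
\end{equation}
where $a_0+a_1=1+(1-t^2/p_0)r^2+O(r^4)$.

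Let $\Lambda=p_0/p_1$. Since $N\le1/2$, we have $\Lambda\ge3$. For a large constant $C_4$ and $|\zeta|\ge C_4r$, it follows that $\Theta\ge1+2|\zeta|^2$. By Eq.~\eqref{eq:U}, the bracket in Eq.~\eqref{eq:sup} is then at most $-C_4^2r^2/2$, which is below its value at $\zeta=0$. We may thus restrict to $|\zeta|\le C_4r$, where $\ln\Theta=\Lambda|\zeta-tw/p_0|^2+O(r^4)$. By symmetry we take $x,y,\zeta_1,\zeta_2\ge0$.

\medskip\noindent\textit{Step 4: the maximum.}
Since $\pi/2-\alpha=O(\zeta_1/|\zeta|)$,
\[
W=4\mathsf H\zeta_1\zeta_2+(2\mathsf H^2-\pi\mathsf H')\zeta_2^2+O(\ve^2\zeta_1r).
\]
Here $\mathsf H$ and $\mathsf H'$ are evaluated at $\ln|\zeta|$. Evaluating them at $\ln r$ instead costs $O(\ve^2\zeta_1r+\ve^3r^2)$, because $|\zeta|\,|\ln(|\zeta|/r)|=O(r)$. Also $\ve^2\zeta_1r\le\ve\zeta_1^2+\ve^3r^2$. So the bracket is at most
\[
(1+O(\ve))\zeta_1^2-\zeta_2^2+4\mathsf H\zeta_1\zeta_2+(2\mathsf H^2-\pi\mathsf H')\zeta_2^2-\Lambda\Big|\zeta-\frac{tw}{p_0}\Big|^2+O(\ve^3r^2).
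\]
Maximize this quadratic over $\zeta_1\in\RR$ and complete the square in $\zeta_2$. Up to $O(\ve x^2+\ve^3r^2)$, the result is
\[
\frac{t^2x^2/p_0+4t\mathsf Hx\zeta_2+4p_1\mathsf H^2\zeta_2^2}{p_0-p_1}+(2\mathsf H^2-\pi\mathsf H')\zeta_2^2-\frac{t^2y^2}{p_0}-(\Lambda+1)(\zeta_2-ty)^2 .
\]
All terms but the last have $\zeta_2$-derivative $O(\ve x+\ve^2r)$. Within the same error, the maximum is therefore the value at $\zeta_2=ty$.

Multiply that value by $p_0-p_1$ and add $(1-t^2/p_0)r^2$, as in Eq.~\eqref{eq:sup}. Using $p_0+p_1=1$, we obtain
\[
x^2+(1-2t^2)y^2+2t^2\Big(2\mathsf Hxy+\mathsf H^2y^2-\tfrac\pi2(p_0-p_1)\mathsf H'y^2\Big).
\]
Since $2t^2=1+\delta$ and $p_0-p_1=1-N+O(\delta)$, this equals $\Phi_2(w)+O(\ve^3r^2)$.
\end{proof}

\subsection{Positive coherent information}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Let $\cN=\cA_{\gamma,N}^{\ox n}$, $\phi=\ket0^{\ox n}$, $G_1=\cN^\dag(T)$ and $G_2=\cN^\dag(Y^\dag Y)$. Since $G_1\ge8^{-n}\1$, the problem
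\begin{equation}\label{eq:ls}
\mu\coloneqq\min_\psi\ \bra\psi G_1\ket\psi+\bra{\phi-\psi}G_2\ket{\phi-\psi}
\end{equation}
has a minimizer $\psi$. We have $\mu>0$ because $\bra\phi G_2\ket\phi\ge|\tr\rho_0^{\ox n}Y|^2>0$. The minimizer satisfies $G_1\psi=G_2(\phi-\psi)$. Call this common vector $g$, and consider the polynomial
\[
\mathsf g(w)=\bra g\big(\ket{e_w}^{\ox n}\big).
\]
Splitting $\phi=\psi+(\phi-\psi)$ shows that $\mathsf g(0)=\mu$. Cauchy--Schwarz, applied to each of the two expressions for $g$, gives
\[
|\mathsf g(w)|^2\le\mu\,\min\big\{\tr\rho_w^{\ox n}T,\ \tr\rho_w^{\ox n}Y^\dag Y\big\}.
\]
By Lemmas~\ref{lem:T} and~\ref{lem:Y}, the subharmonic function $u=\frac1n\big(\ln(|\mathsf g|^2/\mu)-C_5\ve^{-5}\big)$ satisfies Eq.~\eqref{eq:obst} for a suitable constant $C_5$. Lemma~\ref{lem:hardy} and Eq.~\eqref{eq:size} now give
\[
\ln\mu\le C_5\ve^{-5}-\tfrac15\delta e^{\eta/\ve}\le-(\ln n)^2 .
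\]

We check the condition of Lemma~\ref{lem:rank2}. First, $\mathcal Z\le1+8^n\mu$ and $e_B\le3e^{-(\ln n)^2/2}$. The function $z\mapsto z(1+\ln(\mathcal Z/z))$ increases on $(0,\mathcal Z]$, so
\[
e_B\big(1+\ln(\mathcal Z/e_B)\big)=O\big(ne^{-(\ln n)^2/2}\big).
\]
Second, $\|YV(\phi-\psi)\|^2\le\mu$, where $V$ dilates $\cN$. Hence $|\bra\phi\cN^\dag(Y)\ket\psi|\ge1/n-\sqrt\mu$ and $\|YV\psi\|\le\|Y\|_\infty+\sqrt\mu$. It follows that $1/e_E=O(n^3)$. Lemma~\ref{lem:rank2} therefore gives positive coherent information for small $\delta$. The input has rank exactly two, because $I_c$ vanishes on pure states.
\end{proof}

\subsection{Matching the two bounds}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fact~\ref{fact:basic} gives $n_P\le n_Q=n_D$. With Theorem~\ref{thm:converse} it also gives $\liminf_{\delta\downarrow0}\sqrt\delta\ln n_P\ge c_N$. Theorem~\ref{thm:direct} gives $\limsup_{\delta\downarrow0}\sqrt\delta\ln n_Q\le c_N$.
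\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
Appending a pure input changes neither the coherent nor the private information, so positivity at one blocklength persists at all larger ones. Fix $0<\eta<1$ and let $n$ be large. By Theorem~\ref{thm:main}, both $n$-shot quantities are positive at $\delta=(1+\eta)c_N^2/\ln^2n$, and both vanish for $0<\delta\le(1-\eta)c_N^2/\ln^2n$. For $\delta\le0$ they vanish by antidegradability~\cite{KSW20}. This proves the formula for $\gamma_n(N)$.

The channel $\cA_{\gamma,1/2}$ contracts the Bloch ball by the factors $(t,t,t^2)$. Up to a rotation it is therefore the BB84 channel with $1-2q=t$, for $0\le q\le1/2$. The formula for $q_n$ follows, since $dq/d\gamma=\sqrt2/4$ at $\gamma=1/2$.
\end{proof}

\section{Concluding remarks}\label{sec:conclu}

We have determined the leading exponential growth of the blocklength needed to detect the quantum capacity, the private capacity and the one-way distillable entanglement of the GADC, for fixed $0<N<1$ and $\gamma\uparrow1/2$. Below that scale the coherent information is convex, so no choice of ansatz or optimization method can produce a positive value. Above it, a code state of rank two suffices. To leading order in the exponent, a qubit reference system is thus as good as an arbitrary one for this purpose, and privacy is no easier to detect than coherence.

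These statements are asymptotic and do not give accurate thresholds at the small blocklengths of current numerical work. They also concern positivity only. We have not determined the size of the capacity near $\gamma=1/2$, and our code states are not designed to have a good rate. For the depolarizing channel, Proposition~\ref{prop:dep} has no matching construction, and we do not know whether the capacity is positive for all $p<1/4$. It would also be useful to know whether the least-squares problem~\eqref{eq:ls}, which needs no entropy evaluations, supplies good initial points for the Riemannian algorithms of~\cite{ZMFW25}.

\end{document}
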